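# The Cumulative Harm of Local Steps in Federated Multi-Objective Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-gradient descent never increases any of its objectives. Its federated version, federated multi-gradient descent averaging (FMGDA), applies the same minimum-norm rule to updates obtained from $K$ local steps on each objective. We determine how much of this protection survives when the learning rates are held fixed. For smooth convex losses with bounded gradients, no objective increases by more than $\mathcal O(T^{2/3})$ in $T$ rounds, uniformly in the dimension, the number of objectives and their assignment to clients. This exponent is exact for every $K\ge2$ and arbitrarily small local learning rates. Indeed, on an instance with no data heterogeneity, FMGDA increases *every* objective by $\Omega(T^{2/3})$. We also show that the squared norm of the server's direction, which the existing analysis bounds only up to a constant floor, has exact worst-case rate $\Theta(T^{-1/3})$. Finally, two nonnegative convex objectives already suffice for FMGDA to drive one of them to infinity.

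## 1 Introduction

Multi-objective optimization (MOO) seeks one model that serves several losses at once:
$$\min_{x\in\mathbb R^d}\ [f_1(x),\dots,f_S(x)].$$
A Pareto stationary point can be found by minimizing any fixed average of the losses. Multi-gradient descent (MGD) [2, 3] offers more: each step decreases all objectives, so no task ends up worse than it started. This matters in federated learning, where the objectives belong to parties who are free to leave. Hu et al. [5] put it forward as an incentive to participate.

Yang et al. [1] introduced a general framework for federated multi-objective learning (FMOL), together with the FMGDA algorithm. Clients take $K$ local gradient steps on each of their objectives separately, and the server treats the accumulated updates as gradients. The descent lemma in [1] allows each objective to rise by a small amount in every round. That error is controlled by shrinking the local learning rate with the horizon $T$, whereas the experiments use constants. This raises the following question:

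*With fixed learning rates, how much worse than the initial model can FMGDA make an objective?*

For convex losses one might expect a bounded answer. With one local step, FMGDA is MGD and does no harm. With one objective, it is federated averaging (FedAvg), which converges whenever it has a fixed point. We show that the combination behaves like neither. Our contributions are as follows.

- For convex losses, we prove that no objective increases by more than $\mathcal O(T^{2/3})$. The same inequality shows that the server's direction $d_T$ satisfies $\|d_T\|^2=\mathcal O(T^{-1/3})$, with no error floor. The constants are explicit.
- We prove that both exponents are exact, for every $K\ge 2$. In our instance the initial model dominates the final one by $\Omega(T^{2/3})$ in every objective. All clients that share an objective hold the same function, so the effect is not caused by data heterogeneity.
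- We give fixed two-objective instances on which a nonnegative loss tends to infinity. We also show that strong convexity, or a simple stopping rule, keeps the harm bounded.

Section 2 reviews related work and Section 3 fixes the setting. Section 4 states the results and Section 5 discusses what remains open. All proofs are in the appendices.

**Table 1.** Worst-case behavior of FMGDA with fixed learning rates and $K\ge2$. Harm means $\max_s[f_s(x_T)-f_s(x_0)]$. Bounds on $\|d_T\|^2$ assume that one objective is bounded below.

| Analysis | Local losses | Harm | Squared norm of the direction |
|---|---|---|---|
| [1, Lemma 2], summed over rounds | any | $\mathcal O(T)$ | $\mathcal O(1/T)$ plus a constant, on average |
| This paper | strongly convex | $\mathcal O(1)$ | $e^{-\Omega(T)}$ |
| This paper | convex | $\Theta(T^{2/3})$ | $\Theta(T^{-1/3})$ |
| This paper | non-convex | $\Theta(T)$ | $\Theta(1)$ |

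## 2 Related work

**1) Multi-objective optimization and its federated versions.** The descent property and convergence rates of MGD are classical [2, 3, 4]. FedMGDA+ [5] treats each client as one objective, and [1] allows any assignment of objectives to clients. Later methods reduce communication [6], add variance reduction [7], use hypervolume weights [8], or impose progress constraints in each round [9]. The guarantees in [1, 6, 8] remove local drift by tying the local learning rate to $T$. The descent inequalities in [1, 7] carry an error term that is summed over rounds. To our knowledge, neither a sublinear upper bound nor an unbounded lower bound on the harm of FMGDA was known for convex losses at fixed learning rates.

**2) Local updates with fixed learning rates.** FedAvg is a fixed-point iteration whose limit is biased [10, 11], and Wang [12] gives an exact trade-off between bias and conditioning for quadratics. The closest work to ours is by Charles and Rush [13]. They show that multi-step update fields need not be gradient fields, and they exhibit closed orbits of FedAvg for heterogeneous non-convex clients. We use their observation, but our losses are convex and homogeneous. Boudou et al. [14] show that non-affine aggregation can destroy nonexpansiveness on convex problems. Our upper bound does not need the server map to be nonexpansive.

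**3) Techniques.** Lemma 2 adapts the standard proof that residuals of an averaged operator decrease [15]. The potential in Lemma 1 is in the spirit of the modified losses of backward error analysis [16]. Prescribing a trajectory and then fitting convex functions to it follows [17, 18]. A closed path that appears to improve at every point is known in consumer theory as a Ville cycle [19], and our lower bounds build such cycles from local steps.

## 3 Federated multi-objective learning

### 3.1 The framework

We follow [1]. There are $M$ clients, $S$ objectives and an indicator matrix $\mathbf A\in\{0,1\}^{S\times M}$. Objective $s$ is held by the nonempty set of clients $R_s=\{i:a_{s,i}=1\}$, and $f_s=|R_s|^{-1}\sum_{i\in R_s}f_{s,i}$.

### 3.2 The algorithm

For a function $f$ and a point $x$, define the local trajectory and the accumulated update by
$$x^0=x,\qquad x^{k+1}=x^k-\eta_L\nabla f(x^k),\qquad V_f(x)=\frac1K\sum_{k=0}^{K-1}\nabla f(x^k)=\frac{x-x^K}{K\eta_L}.$$
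We read the sum in [1] as running over the $K$ gradients that the client applies. The factor $1/K$, which the proofs in [1] also use, only rescales the server learning rate.

Put $V_s=|R_s|^{-1}\sum_{i\in R_s}V_{f_{s,i}}$. FMGDA is the iteration
$$d_t=\operatorname{argmin}\big\{\|d\|:d\in\operatorname{conv}\{V_1(x_t),\dots,V_S(x_t)\}\big\},\qquad x_{t+1}=x_t-\eta d_t. \tag{1}$$
The vector $d_t$ is the unique point of this convex hull that satisfies
$$\langle V_s(x_t),d_t\rangle\ge\|d_t\|^2\qquad\text{for all }s. \tag{2}$$

## 4 Harm analysis

### 4.1 Upper bounds

**1) The convex setting.** We use the smoothness and gradient bounds from the analysis in [1], together with convexity.

**Assumption 1 (Smoothness).** Every $\nabla f_{s,i}$ is $L$-Lipschitz.

**Assumption 2 (Bounded gradients).** $\|\nabla f_{s,i}(x)\|\le G$ for all $s$, $i$ and $x$.

**Assumption 3 (Convexity).** Every $f_{s,i}$ is convex.

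Throughout, the learning rates satisfy
$$0<K\eta_L\le\eta\le1/L,\qquad\text{and we write}\qquad h=(K-1)\eta_LL\le1. \tag{3}$$
The choice $\eta=K\eta_L$ corresponds to averaging the local models.

**Theorem 1 (Upper bound for convex FMOL).** *Under Assumptions 1–3, for every objective $s$ and every $T\ge1$,*
$$f_s(x_T)-f_s(x_0)+\frac\eta8\sum_{t<T}\|d_t\|^2\ \le\ \frac{G^2}{L}\Big(\frac h2+13\,h^{8/3}(\eta L)^{1/3}\,T^{2/3}\Big).$$

**Corollary 2.** *Under the same assumptions, the following hold.*

*(a) If some $f_s$ is bounded below by $f_s^{\min}$, then*
$$\|d_{T-1}\|^2\le\frac{8\,(f_s(x_0)-f_s^{\min})+4hG^2/L}{\eta T}+\frac{104\,h^{8/3}G^2}{(\eta L)^{2/3}\,T^{1/3}}.$$

*(b) Suppose that the server stops at the first $t$ with $\|d_t\|\le8h^2G$. Then no objective ever exceeds its initial value by more than $hG^2/(2L)$. At the stopping point, some convex combination of the true gradients has norm at most $8h^2G+hG/2$.*

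Three remarks are in order. **1)** The bounds do not involve $d$, $S$, $M$ or $\mathbf A$. For $K=1$ we have $h=0$, and we recover the descent property and the $\mathcal O(1/T)$ rate of MGD. **2)** The norm $\|d_t\|$ is the fixed-point residual that the server observes. It differs from the true Pareto stationarity gap by at most $hG/2$. **3)** By part (b), all harm beyond a constant is done after the residual has become small. Continuing to train at that stage is not safe in general.

**2) The strongly convex setting.** A short argument gives bounded harm in this case.

**Proposition 3.** *Suppose that Assumption 1 holds and every $f_{s,i}$ is $\mu$-strongly convex. Then $\|d_t\|^2\le(1-\eta\mu/2)^t\|d_0\|^2$, and $x_t$ converges. Let $G<\infty$ be the supremum of the norms of the gradients evaluated during the run. Then, for all $s$ and $T$,*
$$f_s(x_T)-f_s(x_0)\le \frac{hG^2}{2L}+\frac{4h^2G^2}{\mu}.$$

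### 4.2 Lower bounds

In all instances below, $f_{s,i}=f_s$ for every $i\in R_s$. They therefore apply to every indicator matrix with the stated number of rows. Fix any $K\ge2$, any $L,G>0$, and any learning rates satisfying (3).

**1) Many objectives.** Our main result shows that Theorem 1 is tight, and for all objectives at once.

**Theorem 4 (Every objective can be harmed).** *There are $c>0$ and $T_0$, depending only on $K$, $\eta_LL$ and $\eta L$, with the following property. For each $T\ge T_0$ there are $S=T+1$ objectives on $\mathbb R^{15}$ satisfying Assumptions 1–3, and an initial point, such that:*

*(a) $f_s(x_T)-f_s(x_0)\ge c\,(G^2/L)\,T^{2/3}$ for every $s$;*

*(b) $\|d_t\|^2\ge c\,G^2\,T^{-1/3}$ for all $t<T$, although one objective is nonnegative and has initial value at most $G^2/L$.*

The exponent arises as follows, with $L=G=1$. Some coordinates of the model circle a loop at speed $\omega$. Since $V_s$ is not a gradient field, it can report progress of order $\omega$ per round along this closed loop. By (2), that false progress can conceal a true increase of order $\omega$ in other coordinates, provided $\|d_t\|^2\lesssim\omega$. Circling changes $d_t$ by about $\omega^2$ per round, which lowers $\|d_t\|^2$ by at least order $\omega^4$. The process can thus last $T\approx\omega^{-3}$ rounds and cause harm $\omega T\approx T^{2/3}$.

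**2) Two objectives.** The instance in Theorem 4 depends on $T$. Unbounded harm also occurs on a single instance with two objectives.

**Theorem 5 (Divergence with two objectives).** *For each $\gamma\in(0,1/2]$ there are $f_1,f_2$ on $\mathbb R^8$ satisfying Assumptions 1–3, with $f_1\ge0$, and an initial point such that $f_1(x_t)=\Omega(t^\gamma)$ as $t\to\infty$. If $\gamma<1/3$, then $f_2$ can also be taken nonnegative. If $f_2$ may be non-convex, then $f_1(x_t)=\Omega(t)$ is possible.*

In these instances $f_1$ attains its minimum, and every minimizer is a fixed point of (1). So FMGDA can diverge on a convex problem that has fixed points, which FedAvg cannot do. The linear rate in the non-convex case matches the trivial upper bound $\eta G^2t$.

## 5 Conclusion and discussions

With fixed learning rates, local steps replace the descent guarantee of MGD by a worst-case increase of $\Theta(T^{2/3})$ on convex problems. This is consistent with [1], where the convergence rates use a local learning rate that shrinks with $T$.

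Two quantitative questions remain. For a fixed number $S\ge2$ of objectives, our results place the exponent between $1/2$ and $2/3$. Also, our lower bounds match Theorem 1 in $T$, but we have not shown that the factor $h^{8/3}$ is optimal. The constructions are worst-case, and they do not show how often the effect occurs in practice.

## Appendix A: Proof of the upper bounds

We use the following standard facts [15]. If $f$ is convex and $L$-smooth, then $\nabla f$ is $1/L$-cocoercive:
$$\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge\|\nabla f(x)-\nabla f(y)\|^2/L.$$
A gradient step of size $\eta_L\le1/L$ is nonexpansive. It contracts by the factor $1-\eta_L\mu$ if $f$ is $\mu$-strongly convex.

**Lemma 1.** *Let $f$ be convex and $L$-smooth. For points $x,\hat x$, put*
$$\Delta=\hat x-x,\qquad D=V_f(\hat x)-V_f(x),\qquad g^k=\nabla f(x^k),\qquad a_k=\nabla f(\hat x^k)-g^k.$$

*(a) We have $\langle D,\Delta\rangle\ge\|D\|^2/L$ and $\langle D,\Delta\rangle\ge\frac1{2LK}\sum_{k<K}\|a_k\|^2$.*

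*(b) Define $U_f(x)=\frac1K\sum_{k<K}\big[f(x^k)+\frac{\eta_L}2\sum_{j<k}\|g^j\|^2\big]$. If $\|g^k\|\le G$ for all $k<K$, then $f(x)-\frac{hG^2}{2L}\le U_f(x)\le f(x)$, and*
$$U_f(\hat x)-U_f(x)\le\langle V_f(x),\Delta\rangle+\frac{3L}4\|\Delta\|^2+\frac{h^2G}{L}\cdot\frac1K\sum_{k<K}\|a_k\|.$$

*Proof.* (a) We have $\hat x^k-x^k=\Delta-\eta_L\sum_{j<k}a_j$. Cocoercivity at each local step gives
$$K\langle D,\Delta\rangle\ge\frac1L\sum_k\|a_k\|^2+\eta_L\sum_{j<k}\langle a_j,a_k\rangle=\Big(\frac1L-\frac{\eta_L}2\Big)\sum_k\|a_k\|^2+\frac{\eta_L}2K^2\|D\|^2.$$
Both claims follow, since $\sum_k\|a_k\|^2\ge K\|D\|^2$ and $\eta_L\le1/L$.

(b) Local step $j$ decreases $f$ by an amount between $\frac{\eta_L}2\|g^j\|^2$ and $\eta_L\|g^j\|^2$. This gives the two bounds on $U_f(x)$.

By nonexpansiveness, $\|\hat x^k-x^k\|\le\|\Delta\|$, so $\|a_k\|\le L\|\Delta\|$. By smoothness, replacing $x$ with $\hat x$ increases the $k$-th bracket in $U_f$ by at most
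$$\langle g^k,\Delta\rangle+\frac L2\|\Delta\|^2+\eta_L\sum_{j<k}\Big(\langle g^j-g^k,a_j\rangle+\frac12\|a_j\|^2\Big).$$
Average over $k$. The terms $\|a_j\|^2$ contribute at most $\frac{hL}4\|\Delta\|^2$. For the inner products, use $\|g^j-g^k\|\le(k-j)\eta_LLG$ and
$$\sum_{k:\,j<k<K}(k-j)\le\frac{K(K-1)}2\le(K-1)^2.\qquad\square$$

The next lemma shows that every change of direction lowers the residual.

**Lemma 2.** *Under Assumptions 1 and 3,*
$$\|d_{t+1}-d_t\|^2\le2\big(\|d_t\|^2-\|d_{t+1}\|^2\big).$$

*Proof.* Write $d_t=\sum_s\lambda_sV_s(x_t)$ with $\lambda$ in the simplex, and put $u=\sum_s\lambda_sV_s(x_{t+1})$. By Lemma 1(a) and Jensen's inequality, the field $\sum_s\lambda_sV_s$ is $1/L$-cocoercive. Since $\eta L\le1$, this gives $\langle u-d_t,d_t\rangle\le-\|u-d_t\|^2$. Hence
$$\|u\|^2\le\|d_t\|^2+\langle u-d_t,d_t\rangle\le\|d_t\|^2-\|u-d_t\|^2. \tag{4}$$
By (2) at round $t+1$, we also have $\|u\|^2\ge\|d_{t+1}\|^2+\|u-d_{t+1}\|^2$. Therefore
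$$\|u-d_t\|^2+\|u-d_{t+1}\|^2\le\|d_t\|^2-\|d_{t+1}\|^2,$$
and the left side is at least $\frac12\|d_{t+1}-d_t\|^2$. $\square$

### A.1 Convex functions

**Proof of Theorem 1.** Fix $s$. Let $U_s$ be the average of $U_{f_{s,i}}$ over $i\in R_s$, and put
$$q_t=\langle V_s(x_{t+1})-V_s(x_t),\,x_{t+1}-x_t\rangle.$$
Apply Lemma 1 to $x_t,x_{t+1}$ and average over clients. With (2), $\eta L\le1$ and Jensen's inequality, we obtain
$$U_s(x_{t+1})-U_s(x_t)\le-\frac\eta4\|d_t\|^2+E_t,\qquad E_t=\frac{h^2G}L\min\big\{L\eta\|d_t\|,\ \sqrt{2Lq_t}\big\}. \tag{5}$$

For each $i\ge0$ with $n_i=2^i\le T$, consider the block of rounds from $a=n_i-1$ to $b=\min\{2n_i-2,\,T-1\}$. These blocks partition $\{0,\dots,T-1\}$. Put $\varepsilon_i=\|d_a\|$. Summation by parts gives
$$\sum_{t=a}^bq_t=\eta\Big(\langle V_s(x_a),d_a\rangle-\langle V_s(x_{b+1}),d_b\rangle+\sum_{t=a+1}^b\langle V_s(x_t),d_t-d_{t-1}\rangle\Big).$$
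By Lemma 2, $\|d_t\|$ is nonincreasing and $\sum_{t=a+1}^b\|d_t-d_{t-1}\|^2\le2\varepsilon_i^2$. Since $\|V_s\|\le G$, the Cauchy–Schwarz inequality yields
$$\sum_{t=a}^bq_t\le\eta G\varepsilon_i\big(2+\sqrt{2n_i}\big)\le4\eta G\varepsilon_i\sqrt{n_i}.$$
A second application of Cauchy–Schwarz gives
$$\sum_{t=a}^bE_t\le B_iX_i^{1/4},\qquad X_i=\eta n_i\varepsilon_i^2,\qquad B_i=\sqrt8\,h^2G^{3/2}L^{-1/2}\eta^{1/4}n_i^{1/2}.$$
Maximizing over $X_i\ge0$ shows that
$$B_iX_i^{1/4}-\frac{X_i}{16}\le\frac34\,4^{1/3}B_i^{4/3}\le4.8\,\frac{G^2}L\,h^{8/3}(\eta L)^{1/3}n_i^{2/3}.$$

Monotonicity of $\|d_t\|$ implies $\sum_iX_i\le2\eta\sum_{t<T}\|d_t\|^2$. Also, $\sum_in_i^{2/3}\le T^{2/3}/(1-2^{-2/3})$. Hence
$$\sum_{t<T}E_t\le\frac\eta8\sum_{t<T}\|d_t\|^2+13\,\frac{G^2}L\,h^{8/3}(\eta L)^{1/3}T^{2/3}.$$
Sum (5) over $t<T$, and use $U_s(x_0)\le f_s(x_0)$ and $f_s(x_T)\le U_s(x_T)+hG^2/(2L)$. $\square$

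**Proof of Corollary 2.** Part (a) follows from Theorem 1 and $T\|d_{T-1}\|^2\le\sum_{t<T}\|d_t\|^2$.

For (b), while $\|d_t\|>8h^2G$ we have $E_t\le\frac\eta8\|d_t\|^2$. By (5), every $U_s$ then decreases, and Lemma 1(b) bounds the harm. The last claim follows from
$$\|V_s(x)-\nabla f_s(x)\|\le\frac1K\sum_{k<K}k\eta_LLG=\frac{hG}2.\qquad\square$$

### A.2 Strongly convex functions

**Proof of Proposition 3.** Each $K$-step map contracts by the factor $(1-\eta_L\mu)^K\le1-K\eta_L\mu/2$. Thus every $V_s$ is $\mu/2$-strongly monotone. The first inequality in (4) now gives
$$\|d_{t+1}\|^2\le\|u\|^2\le(1-\eta\mu/2)\|d_t\|^2.$$
It follows that $\sum_t\eta\|d_t\|\le4\|d_0\|/\mu$. So the iterates converge and $G$ is finite. Inequality (5) uses the gradient bound only along the local trajectories, and $\sum_tE_t\le4h^2G^2/\mu$. Summing (5) and applying Lemma 1(b) finishes the proof. $\square$

## Appendix B: Proof of the lower bounds

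The rescaling $f\mapsto(G^2/L)f(L\,\cdot/G)$ lets us assume $L=G=1$. Unless stated otherwise, implied constants depend only on $K,\eta_L,\eta$.

Each proof prescribes points $x_t$ and directions $d_t=(x_t-x_{t+1})/\eta$. We then check that $d_t$ equals one of the vectors $V_s(x_t)$ and satisfies (2). By induction, the prescribed points are the iterates of FMGDA. If $f$ is a sum of functions of disjoint blocks of coordinates, then $V_f$ is computed block by block.

We also use the Moreau envelope $e(x)=\min_z\{\ell(z)+\|x-z\|^2/(2\varrho)\}$ of a convex $1$-Lipschitz function $\ell$. It is convex, $1$-Lipschitz and $1/\varrho$-smooth, and $\nabla e(z+\varrho g)=g$ whenever $g\in\partial\ell(z)$ [15].

Let $|\theta|_\circ$ be the distance from $\theta$ to $2\pi\mathbb Z$. Define
$$n(\theta)=(\cos\theta,\sin\theta),\qquad w(\theta)=(n(\theta),n(\theta),n(\theta))\in\mathbb R^6,\qquad b(\theta,\alpha)=\frac{w(\theta)-w(\theta+\alpha)}\eta.$$
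Let $\psi(r)=\int_0^r\min\{1,\max\{0,\sigma\}\}\,d\sigma$, and put
$$\Phi(z)=\tfrac1{40}\big[\psi(z_1+z_2)+\psi(z_2)+\psi(z_3)\big],\qquad z\in\mathbb R^3.$$
This function is convex and $3/40$-smooth. Its partial derivatives lie in $[0,1/20]$, and $\|\nabla\Phi\|\le1/16$.

Let $\Phi_0$ be the same function with $\psi(r)$ replaced by $r_+^2/2$, and put $F=V_{\Phi_0}$. The field $F$ is positively homogeneous of degree one. Local steps never increase a coordinate, so $V_\Phi(z)=F(z)$ whenever all $z_j\le1/2$.

### B.1 Descending along a closed curve

**Lemma 3.** *There is a smooth $2\pi$-periodic curve $P$ in $\mathbb R^3$ and a constant $c_1>0$ such that $\langle F(P),P'\rangle=-c_1$ and $\langle F(P),P\rangle>0$ everywhere.*

*Proof.* Put $\rho=\eta_L/40$, and consider the first two coordinates near $(1,\rho/2)$. Along the local trajectory, $z_1+z_2$ stays positive, while $z_2$ is positive initially and negative after the first step. In this neighborhood the $K$-step map is therefore linear, with matrix
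$$(I-\rho E)^{K-1}(I-\rho E-\rho D),\qquad E=\begin{pmatrix}1&1\\1&1\end{pmatrix},\quad D=\begin{pmatrix}0&0\\0&1\end{pmatrix}.$$
Since $K\ge2$, we have $(I-\rho E)^{K-1}=I-\rho'E$ with $\rho'>0$. The product is a symmetric matrix plus $\rho\rho'ED$, so it is not symmetric.

Thus $(F_1,F_2)$ has nonzero circulation around a small circle $(P_1,P_2)$ in this neighborhood. Orient the circle so that the smooth function $m=F_1P_1'+F_2P_2'$ has mean $-c_1<0$.

For $z_3>0$ we have $F_3(z)=c_2z_3$ with $c_2>0$. Define $P_3>0$ by
$$\frac{c_2}2P_3(\sigma)^2=C-\int_0^\sigma(m+c_1),$$
with $C$ large. This function is smooth and periodic, and $\langle F(P),P'\rangle=-c_1$. Finally, Lemma 1(a) and $F(0)=0$ give $\langle F(P),P\rangle\ge\|F(P)\|^2>0$. $\square$

The next lemma transfers any small periodic curve to the circle $w(\cdot)$. It also controls the effect of adding a small linear term.

**Lemma 4.** *Let $Z:\mathbb R\to\mathbb R^3$ be $2\pi$-periodic with Lipschitz derivative, and suppose $|Z_j|,|Z_j'|,|Z_j''|\le1/20$ almost everywhere. There is a nonnegative, convex, $1$-smooth function $W$ on $\mathbb R^6$, with minimum value $0$ and $\|\nabla W\|\le1/16$, that has the following properties.*

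*(a) $W(w(\theta))=\Phi(Z(\theta))$. If $Z(\theta)=Z(\theta')=0$, then $\nabla W=0$ on the segment from $w(\theta)$ to $w(\theta')$.*

*(b) Let $0<\alpha\le r\le5$ and $\beta=(\beta_1,\beta_2,\beta_3)\in(\mathbb R^2)^3$. Suppose that*
$$Z(\theta)=\mathcal O(r^2),\quad Z'(\theta)=\mathcal O(r),\quad \beta=\mathcal O(\alpha),\quad \langle\beta_j,n(\theta)\rangle=\mathcal O(\alpha r).$$
*Then $Q=W+\langle\beta,\cdot\rangle$ satisfies*
$$\langle V_Q(w(\theta))-\beta,\ b(\theta,\alpha)\rangle=-\frac\alpha\eta\langle F(Z(\theta)),Z'(\theta)\rangle+\mathcal O(\alpha^2r^2).$$
*The last constant depends only on $K,\eta_L,\eta$ and the constants in the hypotheses.*

*Proof.* **Construction.** For $j=1,2,3$ put
$$\varphi_j(\theta)=\theta+\arcsin Z_j'(\theta),\qquad N_j=n(\varphi_j),\qquad p_j(\theta)=n(\theta)-\big(\tfrac14+Z_j(\theta)\big)N_j(\theta).$$
Then $N_j=\sqrt{1-Z_j'^2}\,n+Z_j'\,n'$. Almost everywhere, $\varphi_j'\in[0.9,1.1]$ and
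$$p_j'=\Big(\sqrt{1-Z_j'^2}-\big(\tfrac14+Z_j\big)\varphi_j'\Big)\,n'(\varphi_j),$$
where the scalar factor is positive.

Fix $\theta_0$. The derivative of $\langle p_j(\theta),N_j(\theta_0)\rangle$ has the sign of $\sin(\varphi_j(\theta_0)-\varphi_j(\theta))$. On $[\theta_0,\theta_0+2\pi]$ this periodic function first decreases and then increases, so it is maximal at $\theta_0$. Hence $N_j(\theta_0)$ is an outer normal of $C_j=\operatorname{conv}p_j(\mathbb R)$ at $p_j(\theta_0)$.

Let $\zeta_j$ be the Moreau envelope of $\operatorname{dist}(\cdot,C_j)$ with $\varrho=1/8$, minus $3/16$. It is convex, $1$-Lipschitz and $8$-smooth. It equals $\operatorname{dist}(\cdot,C_j)-1/4$ wherever the distance is at least $1/8$. Consequently, for $z>-1/8$,
$$\zeta_j=z\quad\text{and}\quad\nabla\zeta_j=N_j(\theta)\qquad\text{at the point }n(\theta)+(z-Z_j(\theta))N_j(\theta). \tag{6}$$

Define $W(w_1,w_2,w_3)=\Phi(\zeta_1(w_1),\zeta_2(w_2),\zeta_3(w_3))$. This function is convex because $\Phi$ is convex and coordinatewise nondecreasing. It vanishes on $C_1\times C_2\times C_3$. Its gradient has norm at most $1/16$ and Lipschitz constant at most $3/40+8/20<1$.

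**Part (a).** The first claim follows from (6). On the segment in the second claim, convexity gives $\zeta_j\le0$ for all $j$, so $W$ is at its minimum.

**Part (b).** Let $z^k$ be the local trajectory of $\Phi$ from $Z(\theta)$, and let $g^k=\nabla\Phi(z^k)$. Then $g^k=\mathcal O(r^2)$ and $z_j^k\ge-1/10$. By (6), the local trajectory of $W$ from $w(\theta)$ is exactly
$$\bar w_j^k=n(\theta)+(z_j^k-z_j^0)N_j,\qquad N_j=N_j(\theta).$$

Let $w^k$ be the local trajectory of $Q$ from the same point. Nonexpansiveness gives $\|w^k-\bar w^k\|\le k\eta_L\|\beta\|=\mathcal O(\alpha)$. Put $e_j^k=\langle w_j^k-\bar w_j^k,N_j\rangle$. Smoothness of $\zeta_j$ gives
$$\zeta_j(w_j^k)=z_j^k+e_j^k+\mathcal O(\alpha^2),\qquad\nabla\zeta_j(w_j^k)=N_j+\mathcal O(\alpha).$$

We show by induction that $e^k=\mathcal O(\alpha r)$, starting from $e^0=0$. If the bound holds at step $k$, then, since $\alpha\le r$,
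$$\nabla_{w_j}W(w^k)=\big(g_j^k+\mathcal O(\alpha r)\big)N_j+\mathcal O(\alpha r^2). \tag{7}$$
The hypotheses and the formula for $N_j$ give $\langle\beta_j,N_j\rangle=\mathcal O(\alpha r)$. Hence $e^{k+1}=e^k+\mathcal O(\alpha r)$, which completes the induction.

Averaging (7) over $k$ shows that block $j$ of $V_Q(w(\theta))-\beta$ is
$$\big(F_j(Z(\theta))+\mathcal O(\alpha r)\big)N_j+\mathcal O(\alpha r^2).$$
The chord $n(\theta+\alpha)-n(\theta)$ has length at most $\alpha$, and its inner product with $N_j$ is $\alpha Z_j'(\theta)+\mathcal O(\alpha^2)$. Multiplying out and summing over $j$ proves (b). $\square$

We now obtain two building blocks. The first reports progress all around the circle. The second produces the exact step along the circle at one chosen angle, and nearly satisfies (2) at all other angles.

**Lemma 5.** *There are $c_0\in(0,1/10]$, $C_0>0$ and $\alpha_0\in(0,1]$ with the following properties.*

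*(a) There is a function $W^0$ as in Lemma 4 such that, for all $\theta$ and all $0<\alpha\le\alpha_0$,*
$$\langle V_{W^0}(w(\theta)),b(\theta,\alpha)\rangle\ge c_0\alpha.$$

*(b) For every $\theta_0$ and every $0<\alpha\le\alpha_0$, there is a convex $1$-smooth function $Q=Q_{\theta_0,\alpha}$ with $\|\nabla Q\|\le1/8$ such that $V_Q(w(\theta_0))=b(\theta_0,\alpha)$ and, for all $\theta$,*
$$\langle V_Q(w(\theta))-b(\theta,\alpha),\ b(\theta,\alpha)\rangle\ge c_0\alpha\,|\theta-\theta_0|_\circ^3-C_0\alpha^4.$$

*Proof.* (a) Apply Lemma 4 with $Z=\delta P$ for a small constant $\delta$, with $\beta=0$ and $r=1$. The inner product equals $c_1\delta^2\alpha/\eta+\mathcal O(\alpha^2)$.

(b) By rotating the three planes, we may assume $\theta_0=0$. For $\theta\in[0,2\pi]$, write $u=\theta-\alpha$ and $v=2\pi-\theta$. Set
$$Z(\theta)=\delta\,u^2v^2P(\nu\log u)\quad\text{if }u>0,\qquad Z(\theta)=0\quad\text{otherwise},$$
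and extend $Z$ periodically. For $u>0$, homogeneity of $F$ gives
$$\langle F(Z),Z'\rangle=\delta^2u^3v^3\big[2(v-u)\langle F(P),P\rangle-c_1\nu v\big].$$
Choose $\nu$ so that $c_1\nu\ge1+2\max\langle F(P),P\rangle$. Since $\min\langle F(P),P\rangle>0$ and $u+v\ge2\pi-1$, the bracket is at most a negative constant. Moreover, $uv\ge\min\{u,v\}\ge|\theta|_\circ-\alpha$.

The function $Z$ is $C^1$, and $Z,Z',Z''$ are $\mathcal O(\delta)$ uniformly in $\alpha$. Fix $\delta$ so small that Lemma 4 applies. With $r=|\theta|_\circ+\alpha$, we then have, for all $\theta$,
$$Z=\mathcal O(r^2),\qquad Z'=\mathcal O(r),\qquad\langle F(Z),Z'\rangle\le-c_3(r-2\alpha)_+^3,$$
where $c_3>0$ is a constant.

Take $\beta=b(0,\alpha)$ and $Q=W+\langle\beta,\cdot\rangle$. For small $\alpha_0$ we have $\|\nabla Q\|\le1/8$. Since $K\eta_L\le\eta$, the points $w(0)-k\eta_L\beta$ with $k<K$ lie on the segment from $w(0)$ to $w(\alpha)$. Lemma 4(a) therefore gives $V_Q(w(0))=\beta$.

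Next, $\langle\beta_j,n(\theta)\rangle=(\cos\theta-\cos(\theta-\alpha))/\eta=\mathcal O(\alpha r)$, so Lemma 4(b) applies. The vectors $\beta$ and $b=b(\theta,\alpha)$ have equal norms, so
$$\langle\beta-b,b\rangle=-\tfrac12\|\beta-b\|^2=\mathcal O(\alpha^2r^2).$$
Together these estimates give
$$\langle V_Q(w(\theta))-b,\,b\rangle\ge\frac{c_3}\eta\,\alpha(r-2\alpha)_+^3-C\alpha^2r^2.$$
If $c_0<c_3/\eta$, the function $\frac{c_3}\eta(\sigma-2)_+^3-C\sigma^2-c_0\sigma^3$ is bounded below on $\sigma\ge0$, say by $-C_0$. Substituting $\sigma=r/\alpha$ proves (b). $\square$

Both remaining proofs use the objective
$$f^\star(y,w)=W^0(w)+\tfrac{c_0}2\psi(y),\qquad (y,w)\in\mathbb R\times\mathbb R^6.$$
It satisfies Assumptions 1–3 and has minimum value $0$. Also, $f^\star(0,w(0))\le1$ and $f^\star(y,w)\ge\frac{c_0}2(y-\frac12)$. Since $0\le\psi'\le1$, Lemma 5(a) gives
$$\big\langle V_{f^\star}(y,w(\theta)),\ (-\alpha,b(\theta,\alpha))\big\rangle\ge\frac{c_0\alpha}2\qquad\text{for all }y,\ \theta\text{ and }0<\alpha\le\alpha_0. \tag{8}$$

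### B.2 Many objectives

**Proof of Theorem 4.** We choose a small constant $\kappa\in(0,1/2]$ and then take $T$ large.

**The trajectory.** Put
$$\omega=\kappa^2T^{-1/3},\qquad\tilde\omega=\omega+\frac\pi T,\qquad\varepsilon_t=\kappa\sqrt\omega\Big(1-\frac{\kappa t}T\Big),\qquad e_t=\varepsilon_t\,n\Big(\frac{3\pi t}{2T}\Big).$$
For large $T$ we have $\tilde\omega\le2\omega\le\alpha_0$. In coordinates $(p,y,w,\tilde w)\in\mathbb R^2\times\mathbb R\times\mathbb R^6\times\mathbb R^6$, prescribe
$$x_t=\Big(-\eta\sum_{j<t}e_j,\ y_t,\ w(\omega t),\ w(\tilde\omega t)\Big),\qquad y_t=\eta\omega t.$$
Then $d_t=(e_t,\,-\omega,\,b(\omega t,\omega),\,b(\tilde\omega t,\tilde\omega))$, and
$$\kappa^2\omega/4\le\|d_t\|^2\le\kappa^2\omega+\mathcal O(\omega^2). \tag{9}$$

**The objectives.** Index them by $s=0,\dots,T$, and let $f_T=f^\star(y,w)$. For $s<T$ put
$$f_s=\langle e_s,p\rangle+H_s(y)+Q_{\omega s,\omega}(w)+Q_{\tilde\omega s,\tilde\omega}(\tilde w),\qquad H_s'(y)=-\omega+\chi\Big(\frac{y-y_s}{y_T}\Big).$$
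Here $\chi$ is continuous, is constant on each side of $[-1,1]$, and satisfies
$$\chi(r)=2K\kappa^3r\ \text{ on }[-1,0],\qquad\chi(r)=\tfrac{c_0}2(r-1/T)_+^3\ \text{ on }[0,1].$$
Since $\chi$ is nondecreasing and $y_T\to\infty$, Assumptions 1–3 hold for small $\kappa$ and large $T$.

**FMGDA follows the trajectory.** We have $H_t'=-\omega$ on $[y_t,y_{t+1}]$, and this interval contains the local trajectory from $y_t$. With Lemma 5(b), this gives $V_t(x_t)=d_t$. The objective $f_T$ satisfies (2) by (8) and (9).

Now let $s,t<T$ with $s\ne t$, and put $r=(t-s)/T$, so that $1/T\le|r|<1$. We bound the contribution of each block to $\langle V_s(x_t)-d_t,d_t\rangle/\omega$.

*The $p$ block.* Its contribution is
$$\frac{\varepsilon_t(\varepsilon_s-\varepsilon_t)-\varepsilon_s\varepsilon_t\big(1-\cos\frac{3\pi r}2\big)}\omega\ \ge\ \begin{cases}\kappa^3r/2-12\kappa^2r^2,&r>0,\\-\kappa^3|r|-12\kappa^2r^2,&r<0.\end{cases}$$

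*The $y$ block.* Its contribution is $-V_{H_s}(y_t)-\omega$. The map $y\mapsto y-\eta_LH_s'(y)$ is nondecreasing, and it moves each $y\ge y_s$ to the right by at most $\eta_L\omega$. So the local trajectory from $y_t$ stays at or below $\max\{y_{t+1},y_{s+1}\}$.

If $r>0$, every derivative along it is at most $H_s'(y_{t+1})$, and the contribution is at least $-\frac{c_0}2r^3$. If $r<0$, every derivative is at most $-\omega$ and the first equals $-\omega-2K\kappa^3|r|$. The contribution is then at least $2\kappa^3|r|$.

*The two circles.* The angles $\omega(t-s)$ and $\tilde\omega(t-s)$ differ by $\pi r$. At least one of them is therefore at distance at least $\pi|r|/2$ from $2\pi\mathbb Z$. By Lemma 5(b), the two blocks together contribute at least
$$c_0|r|^3-17C_0\omega^3\ge c_0|r|^3-17C_0\kappa^6|r|.$$

For small $\kappa$ and either sign of $r$, the sum of all contributions is at least
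$$\frac{\kappa^3}4|r|+\frac{c_0}2|r|^3-12\kappa^2r^2\ \ge\ \Big(\sqrt{c_0/2}\,\kappa^{3/2}-12\kappa^2\Big)r^2\ >\ 0.$$
This verifies (2). Part (b) of the theorem now follows from (9) and the properties of $f^\star$.

**Every objective increases.** The objective $f_T$ increases by at least $\frac{c_0}2y_T-\mathcal O(1)$. For $s<T$, put $\sigma=s/T$. The two $Q$ terms change by $\mathcal O(1)$. The linear term gives a Riemann sum, and $H_s$ changes by $y_T\big(-\omega+\int_{-\sigma}^{1-\sigma}\chi\big)$. Hence, uniformly in $s$ as $T\to\infty$,
$$\frac{f_s(x_T)-f_s(x_0)}{y_T}=\kappa^2J(\sigma)+\frac{c_0}8(1-\sigma)^4+\mathcal O(\kappa^3)+o(1),$$
where
$$J(\sigma)=-\int_0^1\cos\frac{3\pi(r-\sigma)}2\,dr=-\frac{2\sqrt2}{3\pi}\cos\frac{3\pi(2\sigma-1)}4.$$
If $\sigma\ge0.9$, then $J(\sigma)\ge0.09$. If $\sigma\le0.9$, then $\frac{c_0}8(1-\sigma)^4\ge10^{-5}c_0$, while $|J|\le1$. In both cases the ratio is at least $\kappa^2/20$ for small $\kappa$ and large $T$. Since $y_T=\eta\kappa^2T^{2/3}$, part (a) follows. $\square$

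### B.3 Two objectives

**Proof of Theorem 5.** Use coordinates $(u,v)$ with $u\in\mathbb R$ and $v=(y,w)\in\mathbb R^7$, and let $f_1=f^\star(v)$. Given positive sequences $\omega_t\le\alpha_0$ and $\varepsilon_t$, put $\theta_t=\sum_{j<t}\omega_j$ and prescribe
$$x_t=\Big(\eta\sum_{j<t}\varepsilon_j,\ \eta\theta_t,\ w(\theta_t)\Big),\qquad d_t=(-\varepsilon_t,\xi_t),\qquad\xi_t=(-\omega_t,\,b(\theta_t,\omega_t)).$$
By (8), this is the FMGDA trajectory provided that, for all $t$,
$$\|d_t\|^2\le c_0\omega_t/2\qquad\text{and}\qquad\nabla f_2(x_t-k\eta_Ld_t)=d_t\quad(0\le k<K). \tag{10}$$
In that case $f_1(x_t)\ge\frac{c_0}2(\eta\theta_t-\frac12)$.

**The convex case.** Put $a=1-\gamma\in[\frac12,1)$ and $q=(3a-1)/2$, so that $\frac14\le q<a\le2q$. Implied constants may now also depend on $a$. Let
$$\tau_t=t+t_0,\qquad\omega_t=\kappa\tau_t^{-a},\qquad\varepsilon_t=\kappa\tau_t^{-q}.$$
Choose $\kappa$ small. Then choose an integer $t_0\ge2/\eta_L$ so large that $1/\tau_t\le\omega_t$ for all $t$.

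We have $\theta_t=\Theta(t^\gamma)$ as $t\to\infty$. Also $\|d_t\|^2=\mathcal O(\varepsilon_t^2)=\mathcal O(\kappa\omega_t)$, which gives the first condition in (10). Furthermore,
$$\xi_{t+1}-\xi_t=\mathcal O(\omega_t^2),\qquad\frac{\varepsilon_t}{16\tau_t}\le\varepsilon_t-\varepsilon_{t+1}\le\frac{\varepsilon_t}{\tau_t},\qquad\frac{\omega_t^3}{\varepsilon_t}=\kappa\,\frac{\varepsilon_t}{\tau_t}. \tag{11}$$

List the points $Y_{j,k}=x_j-(1+k\eta_L)d_j$, for $0\le k<K$, in lexicographic order. The step from $Y_{j,k}$ to the next point is either $-\eta_Ld_j$ or
$$-(\eta-(K-1)\eta_L)\,d_j-(d_{j+1}-d_j).$$
In both cases it raises $u$ by at least $\eta_L\varepsilon_j/2$ and changes $v$ by $\mathcal O(\omega_j)$.

Write $Y_{j,k}-Y_{t+1,0}=(\Delta u,\Delta v)$. Then $\Delta u\ge0$ for $j>t$ and $\Delta u<0$ for $j\le t$. We claim that
$$\|\Delta v\|=\mathcal O(\omega_t/\varepsilon_t)\,|\Delta u|. \tag{12}$$
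For $j>t$, this holds because $\omega_i/\varepsilon_i$ decreases in $i$. For $j\le t$, each index $i\in[j,t]$ contributes between $1$ and $K$ steps. The claim then follows from
$$\sum_{i=j}^t\varepsilon_i\ge(t-j+1)\varepsilon_t,\qquad\sum_{i=j}^t\omega_i\le\frac{(t-j+1)\,\omega_t}{1-a}.$$
The second bound holds because the average of $\tau^{-a}$ over a final segment of $\{1,\dots,\tau_t\}$ is at most its average over the whole set.

Define affine functions by
$$\ell_0(x)=\langle d_0,x\rangle,\qquad\ell_{t+1}(x)=\ell_t(x)+\langle d_{t+1}-d_t,\ x-Y_{t+1,0}\rangle,$$
so that $\nabla\ell_t=d_t$. By (11) and (12),
$$(\ell_{t+1}-\ell_t)(Y_{j,k})=(\varepsilon_t-\varepsilon_{t+1})\,\Delta u+\mathcal O(\kappa\varepsilon_t/\tau_t)\,|\Delta u|.$$
For small $\kappa$, this has the sign of $\Delta u$. Hence $t\mapsto\ell_t(Y_{j,k})$ is maximal at $t=j$.

It follows that $\ell=\sup_t\ell_t$ is finite, convex and $1$-Lipschitz, with $d_j\in\partial\ell(Y_{j,k})$. Let $f_2$ be its Moreau envelope with $\varrho=1$. Since $Y_{j,k}+d_j=x_j-k\eta_Ld_j$, the second condition in (10) holds. Thus $f_1(x_t)=\Omega(t^\gamma)$.

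**Nonnegativity of $f_2$.** Suppose $\gamma<1/3$, so that $2q>1$. The increments
$$\ell_{t+1}(Y_{t+1,0})-\ell_t(Y_{t,0})=\langle d_t,\,Y_{t+1,0}-Y_{t,0}\rangle=\mathcal O(\varepsilon_t^2)$$
are summable, so $\ell_t(Y_{t,0})$ has a finite limit $\ell_*$. For fixed $x$, we have $\langle d_t,x-Y_{t,0}\rangle=\mathcal O(t^{1-2q})\to0$. Therefore $\ell(x)\ge\lim_t\ell_t(x)=\ell_*$, and $f_2-\ell_*$ is nonnegative.

**The non-convex case.** Take $\omega_t=\omega$ and $\varepsilon_t=\varepsilon=\omega^{2/3}$, with $\omega$ a small constant. The first condition in (10) holds because $\|d_t\|^2=\mathcal O(\omega^{4/3})$.

The intervals $[\eta\varepsilon t,\ \eta\varepsilon t+(K-1)\eta_L\varepsilon]$, for $t\in\mathbb Z$, are separated by gaps of length at least $\eta_L\varepsilon$. Consecutive vectors $b(\omega t,\omega)$ differ by $\mathcal O(\omega^2)$. So there is a smooth map $B:\mathbb R\to\mathbb R^6$ that equals $b(\omega t,\omega)$ on the $t$-th interval and satisfies
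$$B=\mathcal O(\omega),\qquad B'=\mathcal O(\omega^2/\varepsilon),\qquad B''=\mathcal O(\omega^2/\varepsilon^2).$$
Fix a smooth compactly supported map $\Pi:\mathbb R^6\to\mathbb R^6$ that is the identity on the ball of radius $3$. Put
$$f_2(u,y,w)=-\varepsilon u-\omega y+\langle B(u),\Pi(w)\rangle.$$
For small $\omega$, this function satisfies the second condition in (10). Its gradient and Hessian tend to zero uniformly as $\omega\to0$, so Assumptions 1 and 2 hold. Since $\theta_t=\omega t$, we obtain $f_1(x_t)=\Omega(t)$. $\square$
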